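# Near-Global Solution of Gaussian Quadratic Programs on the Sphere with Linearly Many Quadratic Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a nonconvex quadratic over the unit sphere in $\mathbb R^n$, subject to $m$ nonconvex quadratic equality constraints. The data are independent, Gaussian and rotation invariant, $m/n\to\alpha\in(0,1)$, and the constant and linear terms have arbitrary fixed variances. All statements hold with probability tending to one.

We give an explicit number whose sign decides whether the problem is feasible. The borderline case, in which this number vanishes, is not treated. When it is positive, we determine the limit of the normalized global minimum. We also give an algorithm that converges to a feasible point whose value is within any fixed relative error of that minimum. The algorithm takes a number of Lagrangian gradient steps that is independent of $n$, and then switches to a quadratically convergent Newton iteration.

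For homogeneous data the global minimum is asymptotic to
$$-\sqrt{2n}\,\exp\Big(-\int_0^1\frac{3\alpha t(1-t)}{2-3\alpha t^2+\alpha t^3}\,dt\Big),$$
while the semidefinite relaxation gives only $-\sqrt{2n}$ to leading order.

# Chapter 1. Introduction

This work concerns the following equality constrained nonlinear program.

**Problem RQP:**
$$\begin{aligned}\text{minimize}\quad&f(x)=g_0^Tx+x^TA_0x\\ \text{subject to}\quad&h_i(x)=c_i+g_i^Tx+x^TA_ix=0,\qquad i=1,\dots,m,\\&\|x\|=1 .\end{aligned}\tag{1.1}$$

We write $h=(h_1,\dots,h_m)^T$, and we denote the global minimum by $f_*$. The sphere is handled separately, so our Lagrangian is $l(x,\lambda)=f(x)+\lambda^Th(x)$. We make three assumptions throughout.

1. Each $A_i$ is the symmetric part of an $n\times n$ matrix with independent $N(0,1)$ entries.
2. $g_0\sim N(0,aI)$, and $g_i\sim N(0,bI)$ and $c_i\sim N(0,c)$ for $i\ge1$. Here $a,b,c\ge0$ are fixed, and all the data are independent.
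3. $n\to\infty$ and $m/n\to\alpha$, where $0<\alpha<1$.

Thus $f$ and the $h_i$ are independent centered Gaussian processes. Their covariances are $\varphi(x^Tx')$ and $\xi(x^Tx')$, where
$$\varphi(q)=aq+q^2,\qquad \xi(q)=c+bq+q^2 .$$

Williamson [1990] developed a trust region method for equality constrained problems whose reduced Hessians may be indefinite far from a solution. Her experiments show the two shortcomings that remain for such a method. It may fail to reach a solution, and the local solution it reaches depends on the multiplier estimates. She also remarks that it can be costly to become feasible early, and that the penalty constant should be kept small.

These observations suggest a question. Can the multipliers and the approach to feasibility be scheduled so that a local method finds the *globally* optimal value? This cannot be expected in the worst case, since quadratically constrained programming is NP-hard. We show that for problem RQP it can be done to any fixed relative accuracy, everywhere in the interior of the feasible range of parameters.

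All vector norms are Euclidean. "With high probability" means with probability tending to one as $n\to\infty$, the other parameters being fixed. The letter $C$ denotes constants independent of $n$.

We use one standard estimate repeatedly. A tensor of fixed order, with sides $O(n)$ and independent $N(0,1)$ entries, has operator norm $O(\sqrt n)$ with high probability and in every $L^r$, $r<\infty$. Hence $f$, $h$ and their first two derivatives have norm $O(\sqrt n)$, uniformly for $\|x\|\le2$.

# Chapter 2. Some Results for Quadratically Constrained Optimization

## 2.1 Background

For $m=0$, problem RQP is the boundary case of the trust region subproblem, which can be solved globally for all data (Moré and Sorensen [1983]). Fyodorov and Le Doussal [2014] study its random version. A second quadratic constraint leads to the subproblem of Celis, Dennis and Tapia [1985].

Barvinok [1993] and Bienstock [2016] give algorithms that are polynomial for a fixed number of constraints, but the exponent grows with that number. Burer and Ye [2020] give a class of random programs, with far fewer constraints than variables, whose semidefinite relaxation is exact. Proposition 6.1 shows that this relaxation fails for homogeneous data when $m$ is proportional to $n$.

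A second line of work comes from spin glasses. Without the constraints $h_i$, the minimum of a Gaussian polynomial on the sphere is given by a variational formula (Crisanti and Sommers [1992], Talagrand [2006], Chen and Sen [2017]). Subag [2021] reaches this minimum by small orthogonal steps when a concavity condition holds. Montanari [2019] and El Alaoui, Montanari and Sellke [2021] developed related message passing methods, and Sellke [2024] added a preliminary phase for linear terms. El Alaoui and Sellke [2022] treat random linear inequalities under a hypothesis on the associated variational problem.

For random polynomial equations on the sphere, Montanari and Subag [2023] give algorithms that find approximate solutions, together with bounds on the threshold for existence. They also show that, for some distributions, solutions exist beyond the reach of a broad class of local algorithms. Montanari and Subag [2026] prove tight hardness results for algorithms that are Lipschitz in the data. Such results compare one algorithm with others, and they do not locate the true optimum. Montanari and Subag [2024] compute zeros of slightly underdetermined homogeneous systems. Urbani [2023] and Kent-Dobias [2024] study solution sets of random equations by the methods of statistical physics.

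## 2.2 The New Result

For $0\le\omega\le1$, define
$$p(\omega)=2-3\alpha\omega^2+\alpha\omega^3,\qquad \rho(\omega)=(2+b)\exp\Big(-\int_\omega^1\frac{3\alpha t(1-t)}{p(t)}\,dt\Big),\tag{2.1}$$
$$q(\omega)=\frac{\omega\rho-b}{2},\qquad B(\omega)=q-\frac{\alpha\,\xi(q)}{\rho}+\frac{\rho}{2}(1-\omega)(1-\alpha\omega^2).\tag{2.2}$$
Let $\Omega=\{\omega\in[0,1]:q(\omega)\ge0\}$ and $B_*=\min_\Omega B$.

**Theorem 2.1.** Let assumptions 1–3 hold.

(i) If $B_*<0$, there is a $\delta>0$ such that, with high probability, $\|h(x)\|\ge\delta\sqrt n$ for every unit vector $x$.

(ii) If $B_*>0$, then problem RQP is feasible with high probability, and $f_*/\sqrt n\to-E$ in probability, where $E>0$ is given by
$$E^2=\min_{\omega\in\Omega}\,\big(\rho(\omega)+a-b\big)B(\omega).\tag{2.3}$$

(iii) If $B_*>0$ and $\varepsilon>0$, there is a $k$ independent of $n$ with the following property. With high probability, Algorithm RQP of Section 4.4, run with $k$ gradient steps, converges R-quadratically to a feasible point $\bar x$ with $f(\bar x)\le f_*+\varepsilon\sqrt n$.

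Each step of the algorithm costs $O(n^3)$ arithmetic operations, which is the order of the number of input coefficients. The algorithm uses the values of $\alpha,a,b,c$.

**Corollary 2.2.** Let assumptions 1–3 hold with $a=b=0$, and put
$$E_0(\alpha)=\sqrt2\,\exp\Big(-\int_0^1\frac{3\alpha t(1-t)}{2-3\alpha t^2+\alpha t^3}\,dt\Big).$$
If $\alpha c>E_0^2$, then conclusion (i) holds. If $\alpha c<E_0^2$, then (ii) and (iii) hold with $E^2=E_0^2-\alpha c$.

In particular, for Gaussian quadratic equations on the sphere with $\alpha<1$, the threshold for the existence of a solution is also the threshold for finding one efficiently.

## 2.3 Overview of the Proof

We attach a number $\mathcal P_0(\Gamma)$ to each positive function $\Gamma$ on $[0,1]$. Chapter 4 shows that the value $-\mathcal P_0(\Gamma)$ can be attained when $\Gamma$ satisfies a balance equation. Chapter 5 shows that no feasible point does better when $\Gamma$ is concave and nonincreasing. Chapter 3 solves the balance equation in closed form and finds that the solution is concave for every $\alpha<1$. The two bounds therefore meet.

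The iteration is a primal-dual form of the incremental methods cited above, and we analyze it by Gaussian conditioning in the manner of Bolthausen [2014].

The lower bound starts from the interpolation of Guerra [2003]. The constraints add a term with no evident sign. We control it by adapting the contact point argument that Mourrat [2021] introduced for bipartite spin glasses, which relies on the synchronization theorem of Panchenko [2015].

# Chapter 3. Solution of the Scheduling Problem

## 3.1 Preliminaries

For $u\in C^1[0,1]$, the measure $du$ includes an atom of mass $u(0)$ at zero:
$$\int F\,du=F(0)u(0)+\int_0^1Fu'\,dq .$$
A *schedule* is a continuous positive function $\Gamma$ on $[0,1]$. It determines
$$\Delta(q)=\xi'(q)\Gamma(q)+2\int_q^1\Gamma,\qquad \Lambda(q)=\alpha\int_{[0,q]}\frac{d\xi}{\Delta^2},\qquad y=\varphi'+\xi'\Lambda,\tag{3.1}$$
and, for $\mu\ge0$,
$$\mathcal P_\mu(\Gamma)=\frac12\Big[\int\Gamma\,d\varphi'+\int_0^1\frac{dq}{\Gamma}-\alpha\int\frac{d\xi}{\mu+\Delta}\Big].\tag{3.2}$$
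In the algorithm, $q$ will be $\|x\|^2$, $\Lambda$ will be $\|\lambda\|^2$, and $\Gamma/\sqrt n$ will be the gradient step size.

The function $y$ is continuously differentiable, with
$$y'=2+2\Lambda+\alpha\,\xi'^2/\Delta^2\ge2.\tag{3.3}$$
Fubini's theorem gives $\int\Gamma\,d(\xi'\Lambda)=\int\Delta\,d\Lambda$. Hence
$$\int\Gamma\,dy=\int\Gamma\,d\varphi'+\alpha\int\frac{d\xi}{\Delta}.\tag{3.4}$$

We call $\Gamma$ *balanced*, with break point $s\in[0,1]$, if the following hold.

1. $\Gamma$ is constant on $[0,s]$.
2. $\Gamma(s)^2y(s)=s$, and $\Gamma(s)^2y(q)>q$ for $0\le q<s$.
3. If $s<1$, then $\Gamma^2y'=1$ on $[s,1]$.

## 3.2 Characterization of the Solution

We have $p\ge2(1-\alpha)>0$ on $[0,1]$, and (2.1)–(2.2) give
$$\frac{d\rho}{d\omega}=\frac{3\alpha\omega(1-\omega)\rho}{p},\qquad \frac{dq}{d\omega}=\frac{(1-\alpha\omega^3)\rho}{p}>0 .$$
Since $q(0)\le0$ and $q(1)=1$, the map $q$ is a bijection from $\Omega$ onto $[0,1]$. We may therefore regard $\omega$, $p$, $\rho$ and $B$ as functions of $q$. Note that $\xi'(q)=\omega\rho$ and that $\rho-b=2q+(1-\omega)\rho>0$. Put
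$$G=p\rho,\qquad D=p\rho^2,\qquad N=\frac{1-\alpha\omega^2}{G^2}.$$

**Lemma 3.1.** As a function of $q$, $G$ is concave, and $G'(q)<0$ for $q>0$. Moreover,
$$D=\xi'G+2\int_q^1G,\qquad N'=\frac{2\alpha\xi'}{D^2},\qquad \int_q^1\frac{1-\alpha\omega}{G}=\frac{(1-\omega)ND}{2}.\tag{3.5}$$

**Proof.** Differentiation gives
$$\frac{dG}{d\omega}=-3\alpha\omega\rho,\qquad \frac{dD}{d\omega}=-3\alpha\omega^2\rho^2,\qquad \frac{dN}{d\omega}=\frac{2\alpha\omega(1-\alpha\omega^3)}{pG^2}.$$
Thus $D'=\xi'G'$. Since $D=\xi'G$ at $q=1$, the first identity follows. It can be written as $\int_q^1G=(1-\omega)D/2$.

Dividing $dN/d\omega$ by $dq/d\omega$ gives the second identity. The third follows from
$$-\frac{d}{dq}\Big(N\int_q^1G\Big)=\frac{1-\alpha\omega^2}{G}-\frac{\alpha\omega(1-\omega)}{G}=\frac{1-\alpha\omega}{G}.$$

Finally, $G'(q)=-3\alpha\,\omega p/(1-\alpha\omega^3)$, and
$$\frac{d}{d\omega}\,\frac{\omega p}{1-\alpha\omega^3}=\frac{2-9\alpha\omega^2+8\alpha\omega^3-\alpha^2\omega^6}{(1-\alpha\omega^3)^2}.$$
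The numerator is nonincreasing in $\alpha$. At $\alpha=1$ it equals $(1-\omega)^3(2+6\omega+3\omega^2+\omega^3)\ge0$. Hence $G'$ is nonincreasing. □

**Theorem 3.2.** If $B_*<0$, then $\mathcal P_0$ is unbounded below on concave nonincreasing schedules. If $B_*>0$, there is a balanced, concave, nonincreasing schedule with
$$\mathcal P_0(\Gamma)=\int\Gamma\,d\varphi'=E,$$
and its break point corresponds to a minimizer in (2.3).

**Proof.** For $\theta>0$ and $s\in[0,1]$, let $\Gamma(q)=\theta\,G(\max\{q,s\})$. By Lemma 3.1 this schedule is concave and nonincreasing, and $\Delta(q)=\theta D(\max\{q,s\})$.

Evaluate $\rho$, $B$, $G$ and $D$ at $s$ outside the integrals. Then (3.5) gives
$$\int\Gamma\,d\varphi'=\theta\Big[\varphi'(s)G+2\int_s^1G\Big]=\Gamma(s)(\rho+a-b),$$
$$\int_0^1\frac{dq}{\Gamma}-\alpha\int\frac{d\xi}{\Delta}=\frac1\theta\Big[\frac sG-\frac{\alpha\xi(s)}{D}+\int_s^1\frac{1-\alpha\omega}{G}\Big]=\frac{B}{\Gamma(s)}.\tag{3.6}$$
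If $B<0$ at $s$, letting $\theta\downarrow0$ proves the first assertion.

Now suppose $B_*>0$. For each $s$, choose $\theta$ to minimize $\mathcal P_0$. This makes the two quantities in (3.6) equal, and their common value is $V(s)=\sqrt{(\rho+a-b)B}$. By (3.4), their equality means that $\int\Gamma\,dy=\int_0^1dq/\Gamma$.

On $[s,1]$, equation (3.3) gives $y'-\Gamma^{-2}=2+2\Lambda-N/\theta^2$. By (3.5) this is constant in $q$, and we call it $\kappa(s)$. Put $e(s)=y(s)-s/\Gamma(s)^2$. Both $e$ and $\kappa$ are continuous in $s$, and the last equality becomes
$$\Gamma(s)\,e(s)+\kappa(s)\int_s^1\Gamma=0 .\tag{3.7}$$
Since $\theta$ is optimal, we may hold it fixed when differentiating (3.6) with respect to $s$. This gives
$$V'(s)=\tfrac12\,\theta\,G'(s)\,e(s).\tag{3.8}$$

Let $s$ minimize $V$. There are three cases.

1. **$0<s<1$.** Then $e(s)=0$ by (3.8), and $\kappa(s)=0$ by (3.7).
2. **$s=0$.** Here $e(0)=y(0)\ge0$. If it were positive, $V$ would decrease just to the right of zero. So again $e=\kappa=0$.
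3. **$s=1$.** Then $e(1)=0$ by (3.7). If $\kappa(1)>0$, then (3.7) and (3.8) give $e<0$ and $V'>0$ just to the left of one, contradicting minimality. So $\kappa(1)\le0$.

In every case $\Gamma(s)^2y(s)=s$ and $\Gamma(s)^2y'(s)\le1$, and the third balance condition holds. On $[0,s]$ the function $y=\varphi'+\alpha\xi'\xi/\Delta(s)^2$ is strictly convex. Hence $\Gamma(s)^2y(q)>q$ for $q<s$. □

# Chapter 4. Calculation of the Steps

In this chapter $B_*>0$, and $\Gamma$ is the schedule of Theorem 3.2.

## 4.1 Formulation of the Algorithm

Fix squared radii $0=q_0<q_1<\dots<q_k\le1$, independent of $n$. For a function $u$, write $\delta_0u=u(0)$ and $\delta_ju=u(q_j)-u(q_{j-1})$.

Starting from $x_0=0$, we generate orthonormal step directions $v_1,v_2,\dots$ and orthonormal multiplier directions $w_0,w_1,\dots$. Let $P_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. Let $\Pi_j$ project onto the orthogonal complement of $w_0,\dots,w_j$. With $\Pi_{-1}=I$ and $\lambda_{-1}=0$, set
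$$\eta_j=\Pi_{j-1}h(x_j),\qquad w_j=\frac{\eta_j}{\|\eta_j\|},\qquad \lambda_j=\lambda_{j-1}+\sqrt{\delta_j\Lambda}\;w_j,\tag{4.1}$$
$$d_j=P_j\nabla_xl(x_j,\lambda_j),\qquad v_{j+1}=-\frac{d_j}{\|d_j\|},\qquad x_{j+1}=x_j+\sqrt{q_{j+1}-q_j}\;v_{j+1}.\tag{4.2}$$
For $i\le j$ we then have $x_i^Tx_j=q_i$ and $\lambda_i^T\lambda_j=\Lambda(q_i)$. Define
$$\Gamma_j=\sqrt{(q_{j+1}-q_j)/\delta_jy}.$$

Two degenerate cases can arise at $j=0$.

- If $c=0$, then $\eta_0=0$ and $\Lambda(0)=0$. We put $w_0=0$.
- If $y(0)=0$, then $d_0=0$. We let $v_1$ be any fixed unit vector and put $\Gamma_0=\Gamma(0)$. In this case $\Gamma_0$ always appears below with coefficient zero.

**Lemma 4.1.** For $0\le i<r\le k$, the following limits hold in probability:
$$\frac{f(x_r)}{\sqrt n}\to-\sum_{j<r}\Gamma_j\,\delta_j\varphi',\qquad \frac{w_r^Th(x_r)}{\sqrt n}\to\sqrt{\alpha\,\delta_r\xi},\tag{4.3}$$
$$\frac{w_i^Th(x_r)}{\sqrt n}\to\sqrt{\alpha\,\delta_i\xi}-\sqrt{\delta_i\Lambda}\,\Big(\xi'(q_i)\Gamma_i+\sum_{i<j<r}\Gamma_j\,\delta_j\xi'\Big).\tag{4.4}$$

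**Proof.** By construction, $\Pi_{j-1}h(x_{j-1})=0$ and $P_j\nabla_xl(x_{j-1},\lambda_{j-1})=0$. Therefore
$$\eta_j=\Pi_{j-1}\big[h(x_j)-h(x_{j-1})\big],\qquad d_j=P_j\big[\nabla_xl(x_j,\lambda_j)-\nabla_xl(x_{j-1},\lambda_{j-1})\big],\tag{4.5}$$
where the subtracted terms are omitted for $j=0$.

We regard $\eta_0,d_0,\eta_1,\dots,d_{k-1},\eta_k$, in the form (4.5), as successive linear observations of the Gaussian data. The coefficients of each observation are determined by the earlier ones. By induction, the conditional law of the data is the same as if these coefficients had been fixed in advance. We may therefore compute covariances with all the vectors $x_j,\lambda_j,v_j,w_j$ frozen.

For fixed vectors,
$$\begin{aligned}\operatorname{Cov}\big(w^Th(x),\,w'^Th(x')\big)&=(w^Tw')\,\xi,\\ \operatorname{Cov}\big(w^Th(x),\,\partial_el(x',\lambda')\big)&=(w^T\lambda')(e^Tx)\,\xi',\\ \operatorname{Cov}\big(f(x),\,\partial_el(x',\lambda')\big)&=(e^Tx)\,\varphi',\\ \operatorname{Cov}\big(\partial_el(x,\lambda),\,\partial_{e'}l(x',\lambda')\big)&=(e^Te')(\varphi'+\lambda^T\lambda'\,\xi')+2(1+\lambda^T\lambda')(e^Tx')(e'^Tx).\end{aligned}\tag{4.6}$$
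Here $\xi$, $\xi'$ and $\varphi'$ are evaluated at $x^Tx'$.

Distinct $\eta_j$ are uncorrelated by the first formula. Distinct $d_j$ are uncorrelated by the last, in which the second term vanishes and the first is $(e^Te')\,y(q_{\min\{i,j\}})$. The second formula shows that $\eta_i$ and $d_j$ are uncorrelated: the factor $e^Tx$ vanishes when $i\le j$, and the factor $w^T\lambda'$ vanishes when $i>j$.

Consequently, given the earlier observations, $\eta_j\sim N(0,\delta_j\xi\,\Pi_{j-1})$ and $d_j\sim N(0,\delta_jy\,P_j)$. For the nondegenerate observations and $j<r$, it follows that
$$\frac{\|\eta_j\|}{\sqrt n}\to\sqrt{\alpha\,\delta_j\xi},\qquad \frac{x_r^Td_j}{\sqrt n\,\delta_jy}\to-\Gamma_j .$$
The first limit also holds for $j=r$, and $w_r^Th(x_r)=\|\eta_r\|$.

Because the observations are uncorrelated, a conditional mean is the sum of the separate regressions. By (4.6), the conditional means of $f(x_r)$ and $w_i^Th(x_r)$ are
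$$\sum_{j<r}\delta_j\varphi'\,\frac{x_r^Td_j}{\delta_jy}\qquad\text{and}\qquad \|\eta_i\|+\sqrt{\delta_i\Lambda}\,\Big(\xi'(q_i)\frac{x_r^Td_i}{\delta_iy}+\sum_{i<j<r}\delta_j\xi'\,\frac{x_r^Td_j}{\delta_jy}\Big).$$
Terms with $\delta_0y=0$ are omitted. The conditional variances are at most $\varphi(1)$ and $\xi(1)$, so the limits follow. □

## 4.2 Choosing the Radii

**Lemma 4.2.** For every $\delta>0$, the $q_j$ can be chosen so that $q_k\ge1-\delta$ and, with high probability,
$$f(x_k)\le-(E-\delta)\sqrt n,\qquad \|h(x_k)\|\le\delta\sqrt n .$$

**Proof.** Let $s$ be the break point. If $s=0$, take $q_j=j/j_0$ for $j\le k=j_0$.

If $s>0$, put $q_{j+1}=\Gamma(s)^2y(q_j)$ for $j<j_0$. By the second balance condition, this recursion increases strictly to $s$. It gives $\Gamma_j=\Gamma(s)$ for $j<j_0$. If $s=1$, stop at $k=j_0$. If $0<s<1$, continue with the constant spacing $q_{j_0}-q_{j_0-1}$ for as long as $q_j\le1$.

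Now let $j_0\to\infty$. Then $q_k\to1$ and $\delta_k\xi\to0$. On the equally spaced part, $\Gamma_j^{-2}$ is a value of $y'$ on $[q_{j-1},q_j]$. The third balance condition and the continuity of $y'$ therefore give $\max_j|\Gamma_j-\Gamma(q_j)|\to0$.

The functions $\Gamma$ and $\Delta$ are constant on $[0,s]$, and the cells not contained in $[0,s]$ shrink. Hence the sum in (4.3) tends to $\int\Gamma\,d\varphi'=E$. Also, uniformly in $i$, the bracket in (4.4) is $\Delta(q_i)+o(1)$, and
$$\delta_i\Lambda=(1+o(1))\,\alpha\,\delta_i\xi/\Delta(q_i)^2 .$$
So for $r=k$ the right side of (4.4) is $o(1)\sqrt{\delta_i\xi}$, and the sum of the squares of these terms tends to zero. Since $h(x_k)$ lies in the span of $w_0,\dots,w_k$, it suffices to fix a large $j_0$ and apply Lemma 4.1. □

The same calculation describes the intermediate iterates. At a squared radius $q\in(s,1)$, in the limit of fine grids,
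$$h(x)\approx\Big(2\sqrt n\int_q^1\Gamma\Big)\lambda .$$
Thus the constraint violation remains of order $\sqrt n$ until the end. The multipliers are those of a quadratic penalty function whose weight is proportional to $1/\int_q^1\Gamma$. This is a precise schedule of the kind suggested by Williamson's remarks on early feasibility and small penalty constants.

## 4.3 Restoring Feasibility

A small residual is useful only if the constraint Jacobian is well conditioned, with a bound that does not deteriorate as the grid is refined.

**Lemma 4.3.** Let $\mathbf c(x)=\big(h(x)/\sqrt n,\ \|x\|^2-1\big)$. There is a $\sigma>0$ such that, for every fixed grid with $q_k\ge1/2$, the $m+1$ singular values of $\mathbf c'(x_k)$ are at least $2\sigma$ with high probability.

**Proof.** Condition on the observations (4.5), and let $e$ range over an orthonormal basis of the range of $P_k$. The column $h'(x_k)e$ is uncorrelated with the $\eta_j$. It is correlated with $d_j$ only through the component $e^Td_j$, whose observed value is zero.

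These $n-k$ columns are therefore conditionally independent $N(0,\Sigma)$ vectors. For a unit vector $w$,
$$w^T\Sigma w=\xi'(q_k)-\sum_{j<k}\frac{C_j^2}{\delta_jy},\qquad C_j=\delta_j\xi'\;w^T\lambda_{j-1}+\xi'(q_j)\sqrt{\delta_j\Lambda}\;w^Tw_j .$$
Put $t_j=\xi'(q_j)\sum_{i\le j}(w^Tw_i)^2$ and $t_{-1}=0$. The Cauchy–Schwarz inequality gives
$$C_j^2\le\big(\delta_j\xi'\,\|\lambda_{j-1}\|^2+\xi'(q_j)\delta_j\Lambda\big)(t_j-t_{j-1})=(\delta_jy-\delta_j\varphi')(t_j-t_{j-1}).$$

Let $\vartheta=2/\max y'\in(0,1]$. For $j\ge1$ we have $\delta_j\varphi'\ge\vartheta\,\delta_jy$. Since $t_0\le\xi'(0)$ and $t_{k-1}\le\xi'(q_k)$,
$$w^T\Sigma w\ge\xi'(q_k)-t_0-(1-\vartheta)(t_{k-1}-t_0)\ge2\vartheta q_k\ge\vartheta .$$
The least singular value of an $m\times(n-k)$ standard Gaussian matrix is at least $(1-\sqrt\alpha-o(1))\sqrt n$ with high probability. So $h'(x_k)P_k/\sqrt n$ has a right inverse whose norm is bounded independently of the grid.

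On the range of $P_k$ plus the line through $x_k$, the matrix $\mathbf c'(x_k)$ is block triangular with bounded norm. Its other diagonal block is $2\sqrt{q_k}$. Hence it too has a bounded right inverse. □

**Theorem 4.4.** Let $B_*>0$ and $\varepsilon>0$. For a suitable fixed grid, with high probability, the iteration
$$x\leftarrow x-\mathbf c'(x)^+\,\mathbf c(x),\tag{4.7}$$
started at $x_k$, converges R-quadratically to a feasible $\bar x$ with $f(\bar x)\le-(E-\varepsilon)\sqrt n$. Here $(\cdot)^+$ denotes the pseudo-inverse.

**Proof.** With high probability $\mathbf c'$ is $K$-Lipschitz, with $K$ independent of $n$ and of the grid. Within distance $\sigma/K$ of $x_k$, its singular values are then at least $\sigma$. In this ball a step has length at most $\|\mathbf c\|/\sigma$, and the next residual is at most $K\|\mathbf c\|^2/(2\sigma^2)$.

Lemma 4.2 gives $\|\mathbf c(x_k)\|\le2\delta$. For small $\delta$, the iterates therefore stay in the ball, the residuals converge quadratically, and the total displacement is at most $4\delta/\sigma$. This changes $f$ by at most $C\delta\sqrt n/\sigma$. It remains to take $\delta$ small. □

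## 4.4 Statement of the Algorithm

**Algorithm RQP:**

1. **Given** $\alpha,a,b,c$ with $B_*>0$, and $\varepsilon>0$, form the schedule of Theorem 3.2 and the radii of Lemma 4.2. These do not depend on $n$ or on the data.
2. Set $x_0=0$ and $\lambda_{-1}=0$.
3. **For** $j=0,\dots,k-1$:

   (a) Evaluate $h(x_j)$ and update the multipliers by (4.1).

   (b) Evaluate $\nabla_xl(x_j,\lambda_j)$ and take the step (4.2).
4. Apply (4.7) until the required feasibility tolerance is met.

# Chapter 5. A Lower Bound for the Global Minimum

## 5.1 Preliminaries

We use two known results. The first collects standard consequences of the invariance property of Ruelle cascades. See Panchenko and Talagrand [2007] and Panchenko [2013], Chapters 2 and 4.

Fix $0=\zeta_{-1}<\zeta_0<\dots<\zeta_k=1$, and put $\pi_j=\zeta_j-\zeta_{j-1}$. Regard $\mathbb N^k$ as the set of leaves of a rooted tree, and let $\nu\wedge\nu'$ be the depth of the last common ancestor of two leaves.

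**Lemma 5.1.** There are random probability weights $(w_\nu)_{\nu\in\mathbb N^k}$ with the following property. Attach independent standard Gaussian vectors to the non-root vertices, independently of the weights, and let $g_\nu$ list those on the path to $\nu$. Let $X$ be a real function and $U$ a vector function satisfying
$$-C(1+\|g\|^2)\le X(g)\le C(1+\|g\|),\qquad \|U(g)\|\le C(1+\|g\|).$$
Define $X_k=X$ and $X_j=\zeta_j^{-1}\log\mathbb E_j e^{\zeta_jX_{j+1}}$, where $\mathbb E_j$ integrates out the vector at depth $j+1$.

(a) The variable $\log\sum_\nu w_\nu e^{X(g_\nu)}$ has mean $X_0$, and its variance is bounded in terms of $\zeta$ alone.

(b) Draw $\nu,\nu'$ independently with probabilities proportional to $w_\nu e^{X(g_\nu)}$. Averaged over all the randomness, $g_\nu$ has finite moments and $\mathbb P(\nu\wedge\nu'=j)=\pi_j$. Moreover, $\mathbb E[U(g_\nu)^TU(g_{\nu'})\mid\nu\wedge\nu'=j]$ is nonnegative and nondecreasing in $j$.

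The second result combines Talagrand's positivity principle (Panchenko [2013], Chapter 2) with the synchronization theorem of Panchenko [2015].

**Lemma 5.2.** Let $(R_{ii'})_{i,i'\ge1}$ and $(Q_{ii'})_{i,i'\ge1}$ be bounded, positive semidefinite random arrays with constant diagonals. Suppose their joint law is invariant under finite permutations of the indices. Put $O=(R,Q)$.

Suppose also that the Ghirlanda–Guerra identities hold. That is, for every $r\ge2$, every bounded measurable function $F$ of $(O_{ii'})_{i,i'\le r}$, and every bounded measurable function $T$,
$$r\,\mathbb E\,F\,T(O_{1,r+1})=\mathbb EF\;\mathbb E\,T(O_{12})+\sum_{i=2}^r\mathbb E\,F\,T(O_{1i}).\tag{5.1}$$
Then, almost surely, $Q_{12}\ge0$, and both $R_{12}$ and $Q_{12}$ are nondecreasing functions of $R_{12}+Q_{12}$.

## 5.2 Bounding a Smoothed Penalty Function

Fix $\beta,\tau>0$, numbers $\zeta_j$ as above, and $0=q_0<\dots<q_k<q_{k+1}=1$. These $q_j$ are unrelated to the radii of Chapter 4. Let $\zeta(q)=\zeta_j$ on $[q_j,q_{j+1})$, and put
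$$\chi(q)=\int_q^1\zeta,\qquad \psi(q)=\tau+\int_q^1\xi'\zeta,\qquad S=\frac12\int_0^{q_k}\frac{dq}{\chi}-\frac\alpha2\int_{[0,q_k]}\frac{d\xi}{\psi}.$$
Let $dx$ denote the uniform probability measure on the unit sphere.

**Proposition 5.3.** The quantity
$$F_n=\frac1n\,\mathbb E\log\int\exp\Big(-\beta\sqrt n\,f(x)-\frac{\|h(x)\|^2}{2\tau}\Big)dx$$
satisfies $\limsup_nF_n\le\frac{\beta^2}{2}\int_0^1\varphi'\zeta+S$.

**Proof.** The proof has six parts.

**1. The interpolation.** Let $r=(r_0,\dots,r_k)$ with $0\le r_0\le\dots\le r_k$. Let $Z_\nu\in\mathbb R^n$ and $W_\nu\in\mathbb R^m$ be independent centered Gaussian fields on the leaves. Their coordinates are independent, with covariances $r_{\nu\wedge\nu'}$ and $\xi(q_{\nu\wedge\nu'})$. Each field is a sum of independent vectors along the path to $\nu$, including the root.

For $0\le t\le1$, put
$$u=\sqrt t\,h(x)+\sqrt{1-t}\,W_\nu,\qquad \tau_t=\tau+(1-t)\big(\xi(1)-\xi(q_k)\big),\qquad \hat u=\frac{(\sqrt n,\,u)}{\sqrt{n+\|u\|^2}} .$$
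Let $\hat u_0$ be the first coordinate of the unit vector $\hat u$.

Fix an integer $L$. For $1\le i+j\le L$, let $Y_{ij}(x,\hat u)$ be independent centered Gaussian polynomials with covariance $(x^Tx')^i(\hat u^T\hat u')^j$. Put $V_{ij}=n^{1/3}Y_{ij}$ and $V_{00}=n^{2/3}\hat u_0$. For parameters $\kappa_{ij}\in[0,2]$, define $V=\sum\kappa_{ij}V_{ij}$ and
$$H(x,\nu)=-\beta\sqrt{tn}\,f(x)+\sqrt n\,Z_\nu^Tx-\frac{\|u\|^2}{2\tau_t}+V,$$
$$\mathcal Z=\sum_\nu w_\nu\int e^{H}dx,\qquad \Phi(t,r,\kappa)=\frac1n\,\mathbb E\log\mathcal Z .$$
By Jensen's inequality, $n\Phi$ varies with $\kappa$ by at most $C_Ln^{2/3}$. In particular, $\Phi(1,0,\kappa)=F_n+o(1)$.

The map $u\mapsto\hat u$ has first and second derivatives of norm $O(n^{-1/2})$ and $O(n^{-1})$. The tensor estimate of Chapter 1 therefore gives, with all moments,
$$\sup_{x,u}\|\nabla_uV\|=O(n^{1/3}),\qquad \sup_{x,u}\|\nabla_u^2V\|=O(n^{-1/6}).\tag{5.2}$$

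Let $\langle\cdot\rangle$ denote the average over independent samples $(x^i,\nu^i)$ from the measure $w_\nu e^Hdx/\mathcal Z$. Put
$$R_{ii'}=(x^i)^Tx^{i'},\qquad Q_{ii'}=\frac{(u^i)^Tu^{i'}}{n\tau_t^2},\qquad R=R_{12},\quad Q=Q_{12},\quad J=\nu^1\wedge\nu^2 .$$
We apply Lemma 5.1 conditionally on $f$, $h$, the $Y_{ij}$ and the root vectors, taking for $U$ the average of $u$ given $\nu$. It shows that $J$ has law $\pi$, and that
$$\bar Q_j=\pi_j^{-1}\,\mathbb E\langle Q\,1_{J=j}\rangle$$
is nonnegative and nondecreasing in $j$.

**2. Moment bounds.** Let $M_4=\mathbb E\langle\|W_\nu\|^4\rangle$, and write $W^i=W_{\nu^i}$. Gaussian integration by parts gives
$$M_4=(m+2)\xi(q_k)\,\mathbb E\langle\|W^1\|^2\rangle+\mathbb E\Big\langle\|W^1\|^2(W^1)^T\big(\xi(q_k)\nabla_WH^1-\xi(q_J)\nabla_WH^2\big)\Big\rangle .$$
Here $\nabla_WH$ equals $-(1-t)W/\tau_t$ plus a vector of norm at most $\sup\|h\|/\tau+\sup\|\nabla_uV\|$. The first part contributes a nonpositive amount, by Hölder's inequality and $\xi(q_J)\le\xi(q_k)$. Hence $M_4\le CnM_4^{1/2}+C\sqrt n\,M_4^{3/4}$.

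For large $n$ it follows that
$$\mathbb E\langle\|u\|^4\rangle\le Cn^2,\tag{5.3}$$
with $C$ independent of $t$, $r$, $\kappa$ and $L$. The numbers
$$z_j=\beta^2\varphi'(q_j)+\xi'(q_j)\bar Q_j$$
therefore satisfy $0\le z_0\le\dots\le z_k\le K$ for a constant $K$ with the same independence.

From now on we restrict $(t,r)$ to the compact set on which $r_k\le K(1-t)$. On this set,
$$\operatorname{Var}\log\mathcal Z=O(n).\tag{5.4}$$
Indeed, Lemma 5.1(a) bounds the variance conditionally on $f$, $h$, the $Y_{ij}$ and the root vectors. The Gaussian Poincaré inequality, together with (5.2) and (5.3), bounds the variance of the conditional mean by $O(n)$.

**3. The bound at $t=0$.** Define
$$\Psi(t,r,\kappa)=\Phi-\frac12\Big(r_k-\sum_j\pi_jq_jr_j\Big)-\frac{t\beta^2}{2}\int_0^1\varphi'\zeta .$$
We claim that, uniformly in $r$ and $\kappa$,
$$\Psi(0,r,\kappa)\le S+o(1).\tag{5.5}$$
It suffices to take $\kappa=0$. Write $\chi_j=\chi(q_j)$ and $\ell(e)=e-1-\log e\ge0$. Put
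$$\sigma_0=1/\chi_0\ge1,\qquad \sigma_j=\sigma_{j-1}+\zeta_{j-1}(r_j-r_{j-1}).$$

The integral $\int e^{\varrho Z^Tx}dx$ is nondecreasing in $\varrho\ge0$. Take $\varrho=\|g\|$ with $g\sim N(0,I/\sigma_k)$, and average. This gives
$$\mathbb P(\|g\|^2\ge n)\int e^{\sqrt nZ^Tx}dx\le e^{\|Z\|^2/(2\sigma_k)} .$$
The probability on the left is $\exp(-n\ell(\sigma_k)/2-o(n))$.

We now apply Lemma 5.1(a). For a scalar $g\sim N(0,v)$, and $\sigma'=\sigma-\zeta v$ of the same sign as $\sigma$,
$$\frac1\zeta\log\mathbb E\,e^{\zeta(z+g)^2/(2\sigma)}=\frac{z^2}{2\sigma'}+\frac1{2\zeta}\log\frac{\sigma}{\sigma'} .$$
Use this with $\sigma=\sigma_j$ for the coordinates of $Z$, and with $\sigma=-\psi(q_j)$ for those of $W$. Since $\tau_0=\psi(q_k)$, the result is
$$2\Phi(0,r,0)\le\ell(\sigma_k)+r_0\chi_0+\sum_{j=1}^k\frac1{\zeta_{j-1}}\log\frac{\sigma_j}{\sigma_{j-1}}-\alpha\int_{[0,q_k]}\frac{d\xi}{\psi}+o(1).$$

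Put $e_j=\sigma_j\chi_j$, so that $e_0=1$. For $j\ge1$,
$$1-\sum_{i\ge j}\pi_iq_i=\chi_j+\zeta_{j-1}q_j=\chi_{j-1}+\zeta_{j-1}q_{j-1}.$$
Summation by parts and direct integration give
$$r_k-\sum_j\pi_jq_jr_j=r_0\chi_0+\sigma_kq_k+\sum_{j=1}^k\frac{e_j-e_{j-1}}{\zeta_{j-1}},\qquad \int_0^{q_k}\frac{dq}{\chi}=\sum_{j=1}^k\frac1{\zeta_{j-1}}\log\frac{\chi_{j-1}}{\chi_j}.$$
Combining these with $\chi_k=1-q_k$, we obtain
$$2\Psi(0,r,0)-2S\le\log\chi_k+\sum_{j=1}^k\Big(\frac1{\zeta_j}-\frac1{\zeta_{j-1}}\Big)\ell(e_j)+o(1)\le o(1).$$
This proves (5.5).

**4. The derivative.** By Gaussian integration by parts, the dependence of $u$ on $t$ contributes to $\partial_t\Phi$ the amount
$$\frac{\xi(1)-\xi(q_k)}{2n}\,\mathbb E\big\langle\operatorname{tr}\nabla_u^2H+\|\nabla_uH\|^2\big\rangle-\frac1{2n}\,\mathbb E\big\langle(\xi(R)-\xi(q_J))\,(\nabla_uH^1)^T\nabla_uH^2\big\rangle .$$
By (5.2) and (5.3), we may replace $\nabla_uH$ by $-u/\tau_t$ and $\nabla_u^2H$ by $-I/\tau_t$, with a uniform error $o(1)$. The trace term is then negative. The term in $\|u\|^2$ is cancelled by the dependence of $\tau_t$ on $t$. Hence
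$$\partial_t\Phi\le\frac{\beta^2}2\,\mathbb E\langle\varphi(1)-\varphi(R)\rangle-\frac12\,\mathbb E\big\langle Q\,(\xi(R)-\xi(q_J))\big\rangle+o(1).$$
Similarly, $z^T\nabla_r\Phi=\frac12\,\mathbb E\langle z_k-z_JR\rangle$. The exact derivative formulas extend continuously to the boundary, so they also give the one-sided derivatives there.

Since $\int_0^1\varphi'\zeta=\varphi(1)-\sum_j\pi_j\varphi(q_j)$, and $\varphi$ and $\xi$ are quadratic, we obtain
$$\partial_t\Psi-z^T\nabla_r\Psi\le-\tfrac12\mathcal E+o(1),\tag{5.6}$$
where
$$\mathcal E=\mathbb E\Big\langle(\beta^2+Q)(R-q_J)^2+\xi'(q_J)(Q-\bar Q_J)(R-q_J)\Big\rangle .$$

**5. The contact point.** Suppose that $F_n$ exceeds the asserted bound by $2\varepsilon>0$ along a subsequence. Choose $(t,r,\kappa)$ to maximize
$$\Psi(t,r,\kappa)-\varepsilon t-4C_Ln^{-1/3}\|\kappa-\mathbf 1\|^2 .$$
The value at $(1,0,\mathbf 1)$ is at least $S+\varepsilon-o(1)$. By (5.5), the maximizer therefore has $t>0$ for large $n$. Comparison with $(t,r,\mathbf 1)$ shows that $\|\kappa-\mathbf 1\|\le1/2$.

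The direction $(-1,z)$ in the variables $(t,r)$ is feasible, because $0\le z_0\le\dots\le z_k\le K$. Maximality gives $\partial_t\Psi-z^T\nabla_r\Psi\ge\varepsilon$. By (5.6),
$$\mathcal E\le-2\varepsilon+o(1).\tag{5.7}$$

Now vary one parameter $\kappa_{ij}$ by $\delta$, and let $A(\delta)$ be the resulting value of $\mathbb E\log\mathcal Z$. Maximality also gives
$$A(\delta)+A(-\delta)-2A(0)\le8C_Ln^{2/3}\delta^2,\qquad 0<\delta\le1/2 .$$
Letting $\delta\to0$ shows that $\mathbb E\langle(V_{ij}-\langle V_{ij}\rangle)^2\rangle=O(n^{2/3})$.

Both $A$ and $\log\mathcal Z$ are convex in $\delta$, so their derivatives lie between their left and right difference quotients. With (5.4), this gives
$$\mathbb E\big|\langle V_{ij}\rangle-\mathbb E\langle V_{ij}\rangle\big|=O\big(n^{2/3}\delta+\sqrt n/\delta\big).$$
Taking $\delta=n^{-1/12}$, we conclude that
$$\mathbb E\big\langle|V_{ij}-\mathbb E\langle V_{ij}\rangle|\big\rangle=o(n^{2/3}).\tag{5.8}$$

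**6. The contradiction.** Pass to a subsequence along which $t$ converges and the arrays $(R_{ii'})$, $(Q_{ii'})$ converge in law jointly with $J$. This is possible by (5.3).

For $V_{00}$, equation (5.8) says that $\hat u_0$ concentrates. Hence $\|u\|^2/n$ tends to a constant, which by (5.3) is bounded independently of $L$. In the limit, the array $Q$ is therefore bounded with constant diagonal. Also, $\hat Q_{ii'}=(\hat u^i)^T\hat u^{i'}$ becomes a strictly increasing affine function of $Q_{ii'}$.

For $1\le i+j\le L$, let $T$ denote the array with entries $R^i\hat Q^j$. Let $F$ be a bounded continuous function of the overlaps of $r'$ samples. Integration by parts in $Y_{ij}$ gives
$$\mathbb E\langle F\,V_{ij}^1\rangle=\kappa_{ij}n^{2/3}\,\mathbb E\Big\langle F\Big(1+\sum_{i'=2}^{r'}T_{1i'}-r'\,T_{1,r'+1}\Big)\Big\rangle,\qquad \mathbb E\langle V_{ij}\rangle=\kappa_{ij}n^{2/3}\big(1-\mathbb E\langle T_{12}\rangle\big).$$
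Since $\kappa_{ij}\ge1/2$, equation (5.8) shows that the limit arrays satisfy (5.1) for all polynomials in $(R,Q)$ of degree at most $L$. The bound (5.3) gives uniform integrability, so (5.7) passes to the limit as $\mathcal E\le-2\varepsilon$.

Now let $L\to\infty$ along a further subsequence. The arrays remain uniformly bounded. Their limit satisfies (5.1) for all polynomials, and hence for all bounded measurable functions. It still satisfies $\mathcal E\le-2\varepsilon$.

By Lemma 5.2, $Q\ge0$, so the first term of $\mathcal E$ is nonnegative. The second term equals
$$\sum_j\pi_j\,\xi'(q_j)\operatorname{Cov}(Q,R\mid J=j).$$
This is also nonnegative, because $Q$ and $R$ are nondecreasing functions of one random variable. We have reached a contradiction. □

## 5.3 Removing the Smoothing

**Theorem 5.4.** Let $\Gamma$ be a concave nonincreasing schedule, and let $\mu,\varepsilon>0$. With high probability, every unit vector $x$ satisfies
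$$\frac{f(x)}{\sqrt n}+\frac{\|h(x)\|^2}{2\mu n}\ge-\mathcal P_\mu(\Gamma)-\varepsilon .\tag{5.9}$$

**Proof.** The functional $\mathcal P_\mu$ is continuous under uniform convergence of schedules. So we may assume that $\Gamma$ is piecewise linear. Let its pieces begin at $0=q_0<\dots<q_{k-1}$ and have slopes $-\gamma_j$, where $0<\gamma_0<\dots<\gamma_{k-1}$.

For large $\beta$, apply Proposition 5.3 with
$$\zeta_j=\gamma_j/\beta\quad(j<k),\qquad q_k=1-\Gamma(1)/\beta,\qquad \tau=\mu/\beta .$$
As $\beta\to\infty$, the functions $\beta\chi-\Gamma$ and $\beta\psi-(\mu+\Delta)$ tend to zero uniformly on $[0,q_k]$. Also $\beta\int_0^1\varphi'\zeta\to\int\Gamma\,d\varphi'$. The bound of Proposition 5.3, divided by $\beta$, therefore tends to $\mathcal P_\mu(\Gamma)$.

Let $-M_n$ be the minimum over the sphere of the left side of (5.9). That function has a Lipschitz constant with bounded expectation, and a cap of radius $1/\beta$ has measure at least $(3\beta)^{-n}$. Hence
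$$F_n\ge\beta\,\mathbb EM_n-C-\log(3\beta).$$
Letting $n\to\infty$ and then $\beta\to\infty$ gives $\limsup\mathbb EM_n\le\mathcal P_\mu(\Gamma)$.

Finally, the Gaussian Poincaré inequality gives
$$\operatorname{Var}M_n\le\frac{\varphi(1)}{n}+\frac{\xi(1)\,\mathbb E\sup\|h\|^2}{\mu^2n^2}=O(1/n).$$
The theorem follows from Chebyshev's inequality. □

# Chapter 6. The Global Solution

## 6.1 Proof of the Main Results

**Proof of Theorem 2.1.** Suppose $B_*<0$. With high probability $|f|\le C\sqrt n$ on the sphere. By Theorem 3.2, there is a concave nonincreasing schedule with $\mathcal P_0(\Gamma)<-C-3$. For a small $\mu>0$ we then have $\mathcal P_\mu(\Gamma)<-C-2$. Theorem 5.4 with $\varepsilon=1$ gives $\|h(x)\|^2\ge2\mu n$ on the sphere. This proves (i).

Suppose $B_*>0$, and take the schedule of Theorem 3.2. Since $\mathcal P_\mu(\Gamma)\to E$ as $\mu\downarrow0$, Theorem 5.4 shows that, with high probability, every feasible point has $f\ge-(E+\varepsilon/2)\sqrt n$. Theorem 4.4 shows that Algorithm RQP converges to a feasible point with $f\le-(E-\varepsilon/2)\sqrt n$. This proves (ii) and (iii). □

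**Proof of Corollary 2.2.** When $a=b=0$, we have $y(0)=0$. The second balance condition then forces the break point to be zero. So whenever $B_*>0$, the minimum in (2.3) occurs at $\omega=0$, and
$$E^2=\rho(0)^2/2-\alpha c=E_0^2-\alpha c .$$
At $c=0$ we have $\alpha\xi(q)/\rho=\alpha\omega q/2$, so $B_*>0$. As $c$ increases, $B_*$ decreases strictly and continuously to $-\infty$. At its unique zero $c_*$, the minimum in (2.3) vanishes. By continuity, $\alpha c_*=E_0^2$. □

## 6.2 Comparison with the Semidefinite Relaxation

For homogeneous data, the value of the standard semidefinite relaxation is the dual bound
$$f_{\rm dual}=\sup_\lambda\ \min_{\|x\|=1}l(x,\lambda).$$

**Proposition 6.1.** Under assumptions 1–3 with $a=b=c=0$, we have $f_{\rm dual}/\sqrt n\to-\sqrt2$ in probability.

**Proof.** The choice $\lambda=0$ gives the lower bound.

For a fixed unit vector $w\in\mathbb R^{m+1}$, the matrix $\sum_{i=0}^m w_iA_i$ has the law of $A_0$. Its least eigenvalue exceeds $-(\sqrt2-\varepsilon)\sqrt n$ with probability at most $e^{-c_\varepsilon n^2}$ (Ben Arous and Guionnet [1997]). With high probability this eigenvalue is $C\sqrt n$-Lipschitz in $w$. A net of size $e^{O(n)}$ then shows that it is at most $-(\sqrt2-2\varepsilon)\sqrt n$ for every unit $w$. Since $\|(1,\lambda)\|\ge1$, the upper bound follows. □

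Thus, to leading order, the relaxation does not detect the constraints $h_i$ at all. Table 6.1 compares the two values, using numerical quadrature for $E_0$.

**Table 6.1.** Limiting values for homogeneous data.

| $\alpha$ | $\downarrow0$ | $1/4$ | $1/2$ | $3/4$ | $\uparrow1$ |
|---|---|---|---|---|---|
| $-f_*/\sqrt n$ | 1.41 | 1.32 | 1.21 | 1.07 | 0.83 |
| $-f_{\rm dual}/\sqrt n$ | 1.41 | 1.41 | 1.41 | 1.41 | 1.41 |

# Chapter 7. Concluding Remarks

For Gaussian quadratic programs on the sphere with about $\alpha n$ quadratic equality constraints, $0<\alpha<1$, we have found the feasibility threshold and the limiting global minimum. On the feasible side of the threshold, a bounded number of gradient steps followed by Newton's method attains this minimum to any fixed relative accuracy. This holds even for homogeneous data, where the duality gap has the same order as the minimum. The step sizes and multipliers come from one explicit schedule, and the concavity of that schedule proves global optimality.

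The results are asymptotic, and we have not bounded the number of steps as a function of $\varepsilon$. We have not treated the borderline case $B_*=0$, ratios $\alpha\ge1$, or non-Gaussian data. The concavity in Lemma 3.1 was proved only for quadratics, and we make no claim for polynomials of higher degree.
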